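# Hermes: Near-Optimal Federated Bilevel Learning on Every Time-Varying Network with Stragglers

Claude

*Autonomous unpublished manuscript*

**Abstract**—Agents in a space-air-ground integrated network (SAGIN) change neighbors, compute at different speeds and sometimes lose contact altogether. This paper determines, up to logarithmic factors, how fast they can learn on any given schedule of links and computations. No connectivity or delay assumption is made. We define the *depth* $\mathcal K(T)$ of a schedule and prove that the best squared stationarity error after $T$ rounds of non-convex bilevel learning is $\tilde\Theta(1/\mathcal K(T))$. The lower bound allows advance knowledge of the schedule and unlimited messages. The upper bound is attained by Hermes, an algorithm that does not know the schedule and sends messages of $\tilde O(d+N)$ bits, for $d$ parameters and $N$ agents. We also prove that summing the vectors of the responsive agents cannot achieve this. On schedules of linear depth, one exact sum over half of the agents can take polynomially many rounds in $N$.

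**Index Terms**—bilevel learning, federated learning, time-varying networks, stragglers, lower bounds.

## I. Introduction

Learning over a SAGIN is carried out by aerial vehicles, satellites and ground devices whose links keep changing. Many of their tasks, including meta-learning and hyperparameter tuning, are bilevel problems. No server is permanently within reach, and a link carries about one model at a time.

Liu, Yang, Zhu, Yang and Zhao [1] proposed the asynchronous algorithm Argus for this setting, with the aim that slow agents should not set the pace of training. Their analysis requires a connected graph in every round and an activation of every agent in every $\tau$ rounds. Isolated vehicles must be reconnected by satellite, and the bound depends on the worst delay $\tau$. Their motivating question therefore remains: *on a given changing network, how much must stragglers cost?*

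The difficulty lies in the combination of stragglers, changing links and limited messages. A relay cannot forward every gradient, so it must combine them. Routes are unpredictable, so gradients arrive with unequal multiplicities, and their owners must help to correct the result. If an owner disappears in the meantime, the combination can become useless.

Hermes combines the vectors of a random sample of agents, chosen so that probably none of them disappears too early. Within $h$ units of time, about a $1/h$ fraction of the agents may begin a long outage. A uniform sample can then safely contain only about $h$ agents, which gives error $h^{-1/2}$. We instead start at a random time and sample each agent in inverse proportion to its current timeout. A sample of about $h^2$ agents then survives. The resulting error $1/h$ is just what optimization at full speed requires.

**Contribution.**

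- We identify the optimal convergence rate on every individual schedule, including directed schedules on which agents vanish forever (Theorems 1 and 3).
- We attain this rate with messages of nearly model size when $d\ge N$ (Theorem 2). Knowledge of the future and unlimited bandwidth are together worth only a polylogarithmic factor.
- We prove a polynomial lower bound for exact summation over any large set of agents (Theorem 4). It holds for nonlinear, randomized protocols in every dimension.

Section II reviews earlier work, and Section III gives the model. Section IV describes Hermes, and Section V states the results. Sections VI and VII conclude. All proofs are in the Appendix.

**Table I. Comparison with related guarantees.**

| Work | Problem | Network | Stragglers | Matching lower bound |
|---|---|---|---|---|
| [1] | Bilevel | Spectral gap in each round | Bounded delay | None |
| [8] | Single-level, stochastic | Spectral gap in each round | None | Worst sequence with that gap |
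| Hermes | Bilevel | Arbitrary | Arbitrary | Every schedule |

## II. Related Work

### A. Bilevel Optimization

Argus extends the server-based cutting plane method of [2], and it measures stationarity for a polyhedral approximation of the problem. For a strongly convex lower level we use the true hypergradient, tracked as in [3]. For a non-convex, non-smooth lower level we use the Moreau envelope penalty of [4]. Recent decentralized methods treat non-convex lower levels [5] and time-varying directed graphs [6].

### B. Decentralized Federated Learning

Optimal rates for time-varying networks are known for the worst graph sequence with a given spectral gap [7], [8]. Exact convergence over connected broadcast networks is shown in [9]. With a server, bounds can depend on average delays [10], [11]. Near-optimal time complexities are known for fixed link delays [12], arbitrary computation speeds [13] and fixed graphs with limited bandwidth [14]. To our knowledge, no earlier result covers arbitrary link changes and outages with model-size messages.

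### C. Aggregation in Dynamic Networks

We use the broadcast model of [15] without its connectivity requirement. Network coding can deliver all $N$ inputs, at a cost that grows with $N$ [16]. Sums can be computed faster when links persist [17], and randomized sketches have the square-root error of sampling [18]. The closest predecessor of Theorem 4 is [19], which bounds the number of bits needed to sum scalars under crashes. Such a bound says little once a message holds a long vector. Ours holds in every dimension.

Several of our tools are adapted from elsewhere. The merging rule follows deterministic network coding [20], and residual correction modulo $2^b$ is in the spirit of $p$-adic lifting [21]. We also use inverse-probability weights [22], tree-structured variance reduction [23], a standard pruning argument for expanders [24], and the hard chain of [25]. The contributions here are the depth characterization, the sampling rule that survives outages, and Theorem 4.

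## III. System Model

### A. Network Model

There are $N\ge2$ agents. Each knows $N$, its own identity and the horizon $T\ge1$. A *schedule* specifies a directed edge set $\mathcal E^t$ and an active set $\mathcal Q^t\subseteq[N]$ for every round $t$. It is arbitrary, but it does not depend on the algorithm's random choices.

Round $t$ lasts from time $t-1$ to time $t$. First, each agent in $\mathcal Q^t$ may make one oracle call. Then every agent broadcasts one message, without knowing who will hear it. Messages are delivered along $\mathcal E^t$.

A *journey* in the interval $(s,s']$ is a sequence of agents $i_s,\dots,i_{s'}$ in which $i_{t-1}=i_t$ or $(i_{t-1},i_t)\in\mathcal E^t$ for each $t$. It *computes at* $i$ in round $t$ if $i_{t-1}=i\in\mathcal Q^t$.

### B. Federated Learning Model

Agent $i$ holds smooth functions $G_i$ and $g_i$ of $(x,y)\in\mathbb R^n\times\mathbb R^m$. Put $d=n+m$. An oracle call returns their gradients at one point. In Case S below it also returns one Hessian-vector product of $g_i$. Local arithmetic is exact, and messages are bit strings.

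### C. Problem Formulation

Let $G=\frac1N\sum_iG_i$ and $g=\frac1N\sum_ig_i$. Let $R$ and $r$ be convex, possibly non-smooth functions known to all agents. With the consensus constraints eliminated, the problem of [1] is

$$\min_{x,y}\ G(x,y)+R(x)\quad\text{s.t.}\quad y\in\arg\min_{y'}\ g(x,y')+r(y'). \tag{1}$$

We seek a stationary point of $\Phi(u)+P(u)$ in two cases.

**Case S (strongly convex lower level).** Here $u=x$, $P=R$ and $\Phi(x)=G(x,y^*(x))$, where $y^*(x)$ solves the lower level.

**Case N (non-convex, non-smooth lower level).** Let $L$ be the smoothness constant, and fix a penalty $\sigma>0$. Following [4], define

$$g_{\rm env}(x,y)=\min_v\ \{g(x,v)+r(v)+L\|v-y\|^2\}. \tag{2}$$

The gap $g+r-g_{\rm env}$ is nonnegative and vanishes exactly at lower-level stationary points. Here $u=(x,y)$, $\Phi=G+\sigma(g-g_{\rm env})$ and $P=R+\sigma r$.

## IV. Proposed Algorithm: Hermes

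One ordinary agent acts as *coordinator*. Set

$$\lambda=\lceil\log_2(4NdT)\rceil,\qquad b=c_0\lambda,\qquad \Lambda=24b\lambda+2,$$

where $c_0$ is a sufficiently large absolute integer. A *scale* is a power of two that is at most $T$. There are at most $\lambda$ scales.

### A. Lower-Level Estimation

The state is $\xi=(u,v)$, where $v$ tracks the lower level. Agent $i$ can compute a *report* $Z_i(\xi)\in\mathbb R^{3d}$ with at most two oracle calls. The mean report $Z(\xi)$ determines a direction $U$ for $u$ and a target $V$ for $v$.

In Case S, $v=(y,z)$ with $\|z\|\le L/\mu$, where $\mu$ is the strong convexity constant. The report is $(\nabla G_i,\nabla g_i,\nabla^2g_i\cdot(0,z))$ at $(x,y)$, and

$$U=\nabla_xG-\nabla^2_{xy}g\,z,\qquad V=\Big(y-\tfrac1L\nabla_yg,\ \operatorname{proj}\big[z-\tfrac1L(\nabla^2_{yy}g\,z-\nabla_yG)\big]\Big). \tag{3}$$

The projection is onto the ball of radius $L/\mu$.

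In Case N, $v\in\mathbb R^m$. The report is $(\nabla G_i(x,y),\nabla g_i(x,y),\nabla g_i(x,v))$, and

$$\begin{aligned}U&=\nabla G(x,y)+\sigma\nabla g(x,y)-\sigma\big(\nabla_xg(x,v),\,2L(y-v)\big),\\ V&=\operatorname{prox}_{r/(2L)}\big(y-\tfrac1{2L}\nabla_yg(x,v)\big).\end{aligned} \tag{4}$$

We write $U(\xi,\hat Z)$ and $V(\xi,\hat Z)$ when an estimate $\hat Z$ replaces $Z(\xi)$.

### B. Clock and Windows

The coordinator counts *ticks*, starting with tick $0$ at time $t_0=0$. Agent $i$ *answers* in a time interval if some journey in that interval starts and ends at the coordinator and computes at $i$ in $4\lambda$ rounds. Tick $k$ occurs at the first time $t_k>t_{k-1}$ such that

$$\text{for each scale } w\mid k,\ \text{at most } N/w \text{ agents have not answered in } (t_{k-w},t_k]. \tag{5}$$

For each scale $w$ and each multiple $e$ of $w$, the *window* $(e,e+w]$ opens at tick $e$ and closes at tick $e+w$.

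Every agent is *assigned* to one open window at a time, beginning with $(0,1]$. Suppose its window has length $w$ and closes at tick $e$. Its next window opens at $e$ and has length

- $1$, if the agent answered during the window that closed;
- $2w$, if it did not answer and $2w\mid e$;
- $w$, otherwise.

Ticks and assignments depend only on the schedule and the coordinator.

### C. Coded Packets

On opening a window, the coordinator creates a *packet*. It contains the window's label, instructions, a header $H$ of size $\lambda\times N$ and a payload $\Pi$. The last two are initially zero, and their arithmetic is modulo $2^b$.

The instructions specify a row vector $C_i$ for agent $i$ to compute. This vector is zero unless $i$ is assigned to the window. Packets satisfy

$$\Pi=\sum_iH_iC_i, \tag{6}$$

where $H_i$ is column $i$ of $H$. A column is *live* if it has an odd entry.

For each scale, every agent stores and broadcasts the packet with the latest label that it has heard. Packets with equal labels are merged, in order of sender identity, by

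$$(H,\Pi)\leftarrow(H+EH',\ \Pi+E\Pi'). \tag{7}$$

Here $E$ is the $0/1$ matrix of multiplication by an element of $\mathbb F_{2^\lambda}$, in a fixed basis. The agent takes the first element that keeps live every column that was live in $H$ or $H'$.

In its $4\lambda$-th active round after first hearing a label, agent $i$ merges in $(\mathbf e_1\mathbf e_i^\top,\mathbf e_1C_i)$, where the $\mathbf e$'s are coordinate vectors. It spends its oracle calls on the latest window that it knows to be assigned to it. Its earlier windows have closed and no longer matter.

### D. Sampling That Survives Outages

A *task* of scale $h$, launched at tick $a$, estimates the mean of vectors $X_i\in\mathbb R^{3d}$ with a known bound $\|X_i\|\le M$. Its deadline is tick $a+\Lambda h$. If $M=0$, it returns zero. Otherwise it runs $2\lambda$ independent copies of the following procedure.

**(1) Sampling.** The coordinator picks a uniform tick $t\in\{a,\dots,a+h-1\}$. Let $w_i$ be the length of the window assigned to $i$ that contains $(t,t+1]$. At tick $t$, each agent with $w_i\le h$ is sampled independently with probability

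$$p_i=\min\Big\{1,\ \frac{h^2}{3\Lambda^2Nw_i}\Big\}. \tag{8}$$

For a sampled agent, let $Y_i$ be $FX_i/(Mp_i)$ rounded to integers, where $F=\lceil T\sqrt{3d}\rceil$. The coordinator sets a residual $\varrho_i=1$ for each sampled agent and an accumulator $S=0$.

**(2) Correction.** In every later window assigned to a sampled agent $i$, the block of $C_i$ belonging to this copy is $\varrho_iY_i$. For other agents this block is zero. When a window closes, the coordinator draws a uniform $\omega\in\{0,1\}^\lambda$. Using this copy's block of $\Pi$, it sets

$$S\leftarrow S+\omega^\top\Pi,\qquad \varrho_i\leftarrow(1-\omega^\top H_i)\varrho_i\pmod{2^b}. \tag{9}$$

The second update applies to the agents that the window instructed to contribute.

**(3) Completion.** The copy is *complete* if all its residuals are zero at the deadline. Its value is then $MS/(FN)$, with the entries of $S$ read in $[-2^{b-1},2^{b-1})$.

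The task returns the value of the complete copy with the smallest index, or zero if there is none.

### E. Asynchronous Decentralized Updating

Let $\xi_0=0$. Step $k$ takes place at tick $k\Lambda$. Let $\bar\xi_k$ be $\xi_k$ rounded toward zero on a grid fine enough that $\|\bar\xi_k-\xi_k\|\le1/T$.

For each scale $h\mid k$, step $k$ launches the task $(k,h)$ of scale $h$, with

$$X_i=Z_i(\bar\xi_k)-Z_i(\bar\xi_{k-h}),\qquad M=c\|\bar\xi_k-\bar\xi_{k-h}\|.$$

The constant $c$ comes from Lemma 1. For $k=0$, we take $X_i=Z_i(0)$ and $M=c$. One task of each scale runs at a time, so $4\lambda$ oracle calls suffice to compute $C_i$.

For a scale $h\le k$, put $k_h=h(\lfloor k/h\rfloor-1)$. Then $k_1=k-1$, and $k_h-k_{2h}\in\{h,2h\}$ whenever $2h\le k$. The largest scale $h^*\le k$ has $k_{h^*}=0$. Hence

$$Z(\bar\xi_{k-1})=Z(0)+\sum_{h<h^*}\big[Z(\bar\xi_{k_h})-Z(\bar\xi_{k_{2h}})\big]. \tag{10}$$

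Task $(0,h^*)$ estimates the first term. One or two tasks of scale $h$ estimate each bracket. All these tasks have ended by step $k$. Let $\hat Z_k$ be the sum of their results, and let $\hat Z_0=0$. The update is

$$u_{k+1}=\operatorname{prox}_{\eta P}\big(u_k-\eta U(\xi_k,\hat Z_k)\big),\qquad v_{k+1}=v_k+\alpha\big(V(\xi_k,\hat Z_k)-v_k\big). \tag{11}$$

**Algorithm 1: Hermes.** All agents relay packets in every round. At each tick, the coordinator does the following.

1. Close the windows that end, apply (9), and reassign their agents.
2. If the tick is $k\Lambda$, collect the ending tasks, launch the new ones and apply (11).
3. Sample for the copies that start now, and open the new windows.

At time $T$, after $K$ steps, it outputs a uniform element $\hat u$ of $u_1,\dots,u_K$. If ever $\|\xi_k\|>T$, it stops and outputs $0$ instead.

## V. Convergence Analysis

*Assumption 1.*

(a) Every $\nabla G_i$ and $\nabla g_i$ is $L$-Lipschitz and has norm at most $L$ at the origin.

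(b) $R$ and $r$ are proper, closed and convex. They are minimized at the origin, and their proximal maps are available.

(c) $(\Phi+P)(0)-\inf(\Phi+P)\le\Delta$.

(d) In Case S, $r=0$, $g(x,\cdot)$ is $\mu$-strongly convex, $\|\nabla_yG\|\le L$, and every $\nabla^2g_i$ is $L$-Lipschitz.

Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $L$, $\Delta$, and $\mu$ or $\sigma$. A tilde hides powers of $\lambda$.

*Definition 1.* (Convergence metric) $\Psi(u)=\operatorname{dist}\big(0,\nabla\Phi(u)+\partial P(u)\big)^2$.

*Definition 2.* (Depth) A list $(A_1,\dots,A_J)$ of nonempty sets of agents has *cost* $\sum_jN/|A_j|$. It is *served* in an interval if one journey in that interval computes at members of $A_1,\dots,A_J$, in this order and in distinct rounds. The *depth* $\mathcal K(T)$ is the least cost of a list that is not served in $(0,T]$.

A list of $T+1$ copies of $[N]$ is never served, so $1\le\mathcal K(T)\le T+1$.

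*Theorem 1.* (Iteration Complexity) Let Assumption 1 hold. There are step sizes $\alpha,\eta$, independent of the schedule, with the following property. On every schedule, for at least $3N/4$ choices of the coordinator,

$$\mathbb E\,\Psi(\hat u)=O\big(\lambda^{12}/\mathcal K(T)\big).$$

*Theorem 2.* (Communication Complexity) Every message of Hermes has $O((d+N)\lambda^5)$ bits.

*Theorem 3.* (Lower Bound on Every Schedule) Fix a schedule, a horizon $T$ and either case. Consider any randomized algorithm, which may know the schedule and send unlimited messages. There is an instance satisfying Assumption 1, with $d$ polynomial in $N$ and $T$, on which the following has probability at least $1/2$: the output of every agent at time $T$ satisfies $\Psi=\Omega(1/\mathcal K(T))$.

*Discussion:* A randomly chosen coordinator is suitable with probability at least $3/4$. Some choices must be excluded, because an agent may be isolated throughout.

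The depth is easy to bound in familiar models. Suppose that $f$ agents behave arbitrarily. Suppose that any two of the others are joined by a journey in every $D$ rounds, and that each such agent $i$ is active in every $\tau_i$ rounds. Put $\bar\tau=\frac1N\sum\tau_i$, with the sum over these reliable agents.

A set $A$ with $|A|>2f$ contains a reliable agent with $\tau_i\le2\bar\tau N/|A|$. Thus a list of cost $C<N/(2f)$ is served within $C(D+2\bar\tau)$ rounds. Theorem 1 gives

$$\mathbb E\,\Psi(\hat u)=\tilde O\Big(\frac{D+\bar\tau}{T}+\frac fN\Big). \tag{12}$$

In [1], the mixing matrices have spectral parameter $\rho<1$. A product of $D$ of them has entries at least $1/N-\rho^D$, so any $D>\ln N/(1-\rho)$ is valid. Hermes then reaches error $\epsilon$ in $\tilde O\big(((1-\rho)^{-1}+\bar\tau)/\epsilon\big)$ rounds. Only the mean delay appears, and it adds to the network term.

A common way to handle stragglers is to sum the vectors of whichever agents respond. In a *partial-sum protocol*, agent $i$ holds $X_i\in\{0,1\}^d$. Agent 1 outputs a set $\mathcal O$ of its choice together with $\sum_{i\in\mathcal O}X_i$. The protocol may be randomized, and $\mathcal O$ may be empty or depend on the inputs, but the sum must be correct.

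*Theorem 4.* (Partial Sums Are Slow) There is an absolute constant $C$ with the following property. Let $s,T$ be positive integers with $N\ge Cs^2T^9$. Then some distribution over undirected schedules, with all agents always active, satisfies both statements below.

(a) With probability at least $0.99$, all but $N/T$ agents have a journey to agent 1 and back in each of $T$ consecutive four-round phases, and $\mathcal K(4T)\ge T$.

(b) For every $d$, every partial-sum protocol with $sd$-bit messages has $\mathbb E|\mathcal O|\le N/5$ after $4T$ rounds on uniform inputs.

One sum over half of the agents thus needs $\Omega((N/s^2)^{1/9})$ rounds. With unlimited messages, it takes two rounds on the same schedules.

## VI. Conclusion

The depth of a schedule determines the rate of federated bilevel learning on it, up to logarithmic factors. Hermes attains this rate with nearly model-size messages, even when exact aggregation over the responsive agents is polynomially slow.

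## VII. Future Directions

The logarithmic factors are large, and Hermes has not been tested experimentally. In Case N, the guarantee concerns the penalized problem with fixed $\sigma$ and does not certify global lower-level optimality. We have not optimized the dependence on $\sigma$ or $L/\mu$, and we do not claim that the exponent $1/9$ is tight. It remains open whether Theorem 1 holds when the schedule can react to the sampling, or when messages are much shorter than $N$ bits.

## Appendix

### A. Proof of Theorem 1

#### 1) Lemma 1 (Lower-Level Contraction)

There are constants $c\ge1$ and $\nu\in(0,1)$, and a norm on $v$, such that the following hold with $\|\xi\|=\|u\|+\|v\|$.

(i) Each $Z_i$ is $c$-Lipschitz, and $\|Z_i(0)\|\le c$. The maps $U$ and $V$ are $c$-Lipschitz in $\hat Z$.

(ii) The map $v\mapsto V(\xi,Z(\xi))$ is a $(1-\nu)$-contraction. Its fixed point $v^*(u)$ is $c$-Lipschitz, and $\|v^*(0)\|\le c$.

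(iii) $\|U(\xi,Z(\xi))-\nabla\Phi(u)\|\le c\|v-v^*(u)\|$. Moreover, $\nabla\Phi$ is $c$-Lipschitz and $\Psi(0)\le c$.

*Proof.* Part (i) follows from Assumption 1, because projections and proximal maps are nonexpansive. For the same reason, $U(\xi,Z(\xi))$ and $V(\xi,Z(\xi))$ are Lipschitz in $\xi$.

In Case N, use the Euclidean norm. By (4), $V$ is a $\frac12$-contraction. Its fixed point is the unique minimizer in (2), so the envelope theorem gives $U=\nabla\Phi$ there. Since $r$ is minimized at zero, $\|V(0,Z(0))\|\le\frac12$. Hence $\|v^*(0)\|\le1$.

In Case S, put $\kappa=L/\mu$. The first component of $V$ contracts $y$ by the factor $1-1/\kappa$. The second contracts $z$ by the same factor and is $(1+\kappa)$-Lipschitz in $y$. Thus $V$ contracts by $1-1/(2\kappa)$ in the norm $\|y\|+\|z\|/(2\kappa(1+\kappa))$. Its fixed point is $(y^*,[\nabla^2_{yy}g]^{-1}\nabla_yG)$, where implicit differentiation gives $U=\nabla\Phi$. At $u=0$, both components have Euclidean norm at most $\kappa$.

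In both cases, the fixed point of a uniform contraction that is Lipschitz in $u$ is itself Lipschitz in $u$. The remaining claims follow, using $0\in\partial P(0)$. ∎

#### 2) Lemma 2 (Packets and Windows)

(i) The merge (7) is always possible. In the coordinator's packet for an open window, the live columns are exactly those of the agents that have answered since it opened. In particular, the coordinator can test (5).

(ii) A complete copy has $S=\sum_iY_i$, summed over its sampled agents.

(iii) At most $3N/w$ agents are assigned to any window of length $w$.

(iv) An agent answers in at least one of any $3\lambda$ consecutive closed windows assigned to it.

*Proof.* (i) Read columns modulo 2 as elements of $\mathbb F_{2^\lambda}$. If $H_i$ and $H_i'$ are not both zero, then $H_i+\gamma H_i'=0$ for at most one field element $\gamma$. Since $2^\lambda>N$, a valid element exists. A column is zero until its owner inserts it, and it then stays live along every journey. This proves (i).

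(ii) Merging preserves (6). A residual changes only when its agent's own window closes. Therefore (9) preserves the congruence $S+\sum_i\varrho_iY_i\equiv\sum_iY_i$. The entries of the last sum have magnitude at most $N(3\Lambda^2NF+1)$. This is less than $2^{b-1}$ when $c_0$ is large, so the congruence determines the sum.

(iii) The claim is trivial for $w=1$. For $w\ge2$, an agent assigned to $(e,e+w]$ failed to answer in $(e-w/2,e]$ or in $(e-w,e]$. By (5), there are at most $2N/w+N/w$ such agents.

(iv) During a run of failures, lengths never decrease and each length occurs at most twice. Such a run has at most $2\lambda$ windows. ∎

#### 3) Lemma 3 (Accuracy of a Task)

Fix the schedule, the coordinator and the vectors $X_i$. A task of scale $h$ whose deadline is reached has mean squared error $O(\lambda^5M^2/h^2)$.

*Proof.* We first show that each copy is complete with probability at least $1/2$. Put $W=\Lambda-2=24b\lambda$. Call a sampled agent *lost* if one of its next $W$ windows has length greater than $h$.

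The first such window has length exactly $2h$ and opens in $(a,a+\Lambda h]$. At most $\Lambda/2+1$ windows of that length open in this range. By Lemma 2(iii), each has at most $3N/(2h)$ assigned agents.

Fix one of these pairs of an agent and a long window. To be lost through it, the agent must be sampled during one of its $W$ preceding windows. For a preceding window of length $w\le h$, this has probability at most

$$\frac wh\cdot\frac{h^2}{3\Lambda^2Nw}=\frac{h}{3\Lambda^2N}.$$

The length $w$ cancels, which is the purpose of (8). Hence the probability that some agent is lost is at most

$$\Big(\frac\Lambda2+1\Big)\cdot\frac{3N}{2h}\cdot(\Lambda-2)\cdot\frac h{3\Lambda^2N}\le\frac14.$$

Now take a sampled agent that is not lost. Its next $W$ windows close by the deadline, and it answers in at least $8b$ of them by Lemma 2(iv). In each of these, $\omega^\top H_i$ is odd with probability $1/2$, independently. An odd value multiplies $\varrho_i$ by an even number, so $b$ odd values make $\varrho_i$ zero. By Hoeffding's inequality, fewer than $b$ occur with probability at most $e^{-9b/4}\le1/(4N)$. A union bound shows that the copy is complete with probability at least $1/2$.

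Next consider $\hat X=M\sum_iY_i/(FN)$, which is defined whether or not the copy is complete. Condition on the starting tick. Rounding contributes error at most $M/h$. By Lemma 2(iii), omitting the agents with $w_i>h$ contributes bias at most $M\sum_{w>h}3/w\le3M/h$, where the sum is over scales. The variance before rounding is at most

$$\frac{M^2}{N^2}\sum_{i:\,w_i\le h}\Big(\frac1{p_i}-1\Big)\le\frac{3\Lambda^2M^2}{Nh^2}\sum_iw_i\le\frac{9\Lambda^2\lambda M^2}{h^2}.$$

Thus $\hat X$ has mean squared error $O(\lambda^5M^2/h^2)$.

Headers depend only on the schedule and the coordinator, so the copies are independent and identically distributed. The first complete copy has the law of $\hat X$ conditioned on completion. This conditioning at most doubles the mean squared error. Finally, no copy is complete with probability at most $2^{-2\lambda}\le h^{-2}$, and the error is then at most $M$. ∎

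#### 4) Lemma 4 (From Sets to Individual Agents)

Let $0<a\le N/6$, and consider $\lambda$ consecutive time intervals. Suppose that in each of them there is a journey from any set of at least $a$ agents to any other such set, the two being allowed to overlap. Then all but $2aN$ ordered pairs of agents are joined by a journey in the union of the intervals.

*Proof.* Let $\mathcal N_j(A)$ be the set reached from $A$ during interval $j$. If $|A|\ge a$, then $|\mathcal N_j(A)|>N-a$.

Put $B_\lambda=\emptyset$. For $j=\lambda-1,\dots,1$, let $B_j$ be a largest set with

$$|B_j|<a,\qquad|\mathcal N_j(B_j)\setminus B_{j+1}|\le2|B_j|.$$

Every nonempty $A$ disjoint from $B_j$ with $|A|<a$ satisfies $|\mathcal N_j(A)\setminus B_{j+1}|>2|A|$. Otherwise, maximality would force $a\le|A\cup B_j|<2a$. This would give $N-a<|\mathcal N_j(A\cup B_j)|<5a$, contradicting $6a\le N$.

Start from an agent outside $B_1$, and discard $B_{j+1}$ after interval $j$. The reached set at least doubles in each interval until its size is at least $a$. Since $2^{\lambda-1}\ge N$, this happens before the last interval begins. More than $N-a$ agents are then reached. Fewer than $a$ starting agents were excluded, which gives the count. ∎

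#### 5) Lemma 5 (Speed of the Clock)

For at least $3N/4$ coordinators, the index $k_T$ of the last tick by time $T$ satisfies $k_T+1\ge\mathcal K(T)/(1536\lambda^3)$.

*Proof.* Put $\gamma=1/(64\lambda^2)$ and $s_0=0$. Let $s_j$ be the first time $t>s_{j-1}$, or $\infty$ if there is none, with the following property. For every integer $1\le w\le j$ and all sets $A,B$ of size at least $\gamma N/w$, the list $(A,B)$ is served in $(s_{j-w},t]$.

We claim that for every $t<s_j$, some list of cost at most $2j/\gamma$ is not served in $(0,t]$. We use induction on $j$ and may assume $t\ge s_{j-1}$. The property then fails at $t$ for some $w,A,B$. If $w=j$, take the list $(A,B)$. Otherwise take a list of cost at most $2(j-w)/\gamma$ that is not served in $(0,s_{j-w}-1]$, and append $A,B$. A journey serving the longer list by time $t$ would serve $(A,B)$ in $(s_{j-w},t]$, which is impossible. The added cost is at most $2w/\gamma$. This proves the claim, and so

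$$s_j\le T\quad\text{whenever}\quad j<\gamma\mathcal K(T)/2.$$

Let $J$ be the largest integer below $\gamma\mathcal K(T)/(12\lambda)$. Put $s'_j=s_{6\lambda j}$ for $j\le J$. For a scale $w\le j$, split $(s'_{j-w},s'_j]$ into $6\lambda$ intervals of the form $(s_{l-w},s_l]$.

Apply Lemma 4, with $a=\gamma N/w$, to the first $\lambda$ intervals and to the last $\lambda$. In each of the middle $4\lambda$ intervals, fewer than $a$ agents are never active. Therefore a uniformly random agent fails to answer a uniformly random coordinator in $(s'_{j-w},s'_j]$ with probability at most

$$(4+4\lambda)\gamma/w\le1/(8\lambda w).$$

Call $j$ *bad* for a coordinator if, for some scale $w\le j$, more than $N/w$ agents fail to answer in that interval. By Markov's inequality and a union bound, each $j$ is bad for at most $1/8$ of the coordinators. Hence, for at least $3/4$ of them, at least half of $1,\dots,J$ are good.

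Fix such a coordinator. List its good indices as $j_1<j_2<\cdots$, and put $j_0=0$. We show by induction that $t_k\le s'_{j_k}$. For every scale $w\le k$ we have $j_{k-w}\le j_k-w$, and so $t_{k-w}\le s'_{j_k-w}$. Thus (5) holds at time $s'_{j_k}>t_{k-1}$, which completes the induction.

It follows that $k_T\ge J/2$. Since $J+1\ge\mathcal K(T)/(768\lambda^3)$, the lemma follows. ∎

#### 6) Proof of Theorem 1

Fix a coordinator as in Lemma 5. The number of steps $K=\lfloor k_T/\Lambda\rfloor+1$ is deterministic, and

$$\Omega(\mathcal K(T)/\lambda^5)\le K\le T+1. \tag{13}$$

We first analyze (11) without the stopping rule. Define

$$a_k=\|u_{k+1}-u_k\|/\eta,\qquad\beta_k=\|v_k-v^*(u_k)\|,$$
$$e_k=c\|\hat Z_k-Z(\xi_k)\|,\qquad\delta_k=\|\xi_{k+1}-\xi_k\|.$$

For any such sequence, write $|a|=(\sum_{k<K}\mathbb E\,a_k^2)^{1/2}$. These norms are finite, because the random choices have finitely many outcomes.

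*Estimation error.* The random choices of a task are independent of its query points. By Lemma 3 and Cauchy–Schwarz, a task $(j,h)$ with $j\ge h$ has mean squared error

$$O(\lambda^5)\Big(\frac1h\sum_{l=j-h}^{j-1}\mathbb E\,\delta_l^2+\frac1{T^2}\Big).$$

It is used in at most $2h$ steps, and each step uses at most two tasks of that scale. Each scale therefore contributes $O(\lambda^{5/2})(1+|\delta|)$ to $|e|$.

Task $(0,h)$ is used in at most $h$ steps and has mean squared error $O(\lambda^5/h^2)$. Together these tasks contribute $O(\lambda^{5/2})$. Also $\|Z(\bar\xi_{k-1})-Z(\xi_k)\|\le c(\delta_{k-1}+1/T)$ and $e_0\le c^2$. Summing over scales in (10) gives

$$|e|\le\Gamma(1+|\delta|),\qquad1\le\Gamma=O(\lambda^{7/2}), \tag{14}$$

where $\Gamma$ does not depend on the step sizes. Choose $\alpha=\nu/(8\Gamma)$ and $\eta=\vartheta\alpha$. The constant $\vartheta\le1/(2c)$ is fixed below.

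*Lower-level error.* Lemma 1 gives

$$\beta_{k+1}\le(1-\alpha\nu)\beta_k+\alpha e_k+c\eta a_k,\qquad\delta_k\le\eta a_k+\alpha(2\beta_k+e_k).$$

Unrolling the first inequality and using the triangle inequality for $|\cdot|$, we obtain

$$|\beta|\le\frac c{\sqrt{\alpha\nu}}+\frac{|e|+c\vartheta|a|}\nu.$$

The second inequality and (14) give

$$|e|\le\Gamma+\frac\nu8\big(\vartheta|a|+2|\beta|+|e|\big).$$

After substituting the bound on $|\beta|$, the coefficient of $|e|$ on the right is at most $3/8$. Consequently

$$c|\beta|+|e|\le c_1(\Gamma+\vartheta|a|), \tag{15}$$

where $c_1$ depends only on $c$ and $\nu$.

*Descent.* The direction used in (11) differs from $\nabla\Phi(u_k)$ by at most $c\beta_k+e_k$. Moreover,

$$(u_k-u_{k+1})/\eta-U(\xi_k,\hat Z_k)\in\partial P(u_{k+1}). \tag{16}$$

Convexity of $P$, smoothness of $\Phi$ and $c\eta\le1/2$ now yield

$$(\Phi+P)(u_{k+1})\le(\Phi+P)(u_k)-\frac\eta4a_k^2+\frac\eta2(c\beta_k+e_k)^2.$$

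Summing and using (15), we get

$$|a|^2\le4\Delta/\eta+4c_1^2\Gamma^2+4c_1^2\vartheta^2|a|^2.$$

Take $\vartheta=\min\{1/(2c),1/(3c_1)\}$. Then $|a|$, $|\beta|$ and $|e|$ are all $O(\Gamma)$. By (16), $\Psi(u_{k+1})\le(2a_k+c\beta_k+e_k)^2$. With (13), this gives

$$\frac1K\sum_{k=1}^K\mathbb E\,\Psi(u_k)=O(\Gamma^2/K)=O(\lambda^{12}/\mathcal K(T)).$$

Finally, $|\delta|=O(\alpha\Gamma)=O(1)$, so $\mathbb E\max_k\|\xi_k\|^2\le K|\delta|^2=O(T)$. The stopping rule is therefore triggered with probability $O(1/T)$. Since $\Psi(0)\le c$ and $\mathcal K(T)\le T+1$, it adds only $O(1/\mathcal K(T))$. ∎

### B. Proof of Theorem 2

A message holds at most $\lambda$ packets. Each packet has a header of $\lambda Nb$ bits and serves at most $2\lambda^2$ copies. A copy needs $3d\lambda b$ payload bits and $O(Nb)$ bits for its sampled agents' window lengths and residuals. The instructions also contain at most $2\lambda$ query points. By the stopping rule, each takes $O(d\lambda)$ bits. Since $b=O(\lambda)$, the total is $O((d+N)\lambda^5)$. ∎

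### C. Proof of Theorem 3

*The instance.* Write $\mathcal K=\mathcal K(T)$. Take an unserved list of cost $\mathcal K$, and put $[N]$ in front of it. The resulting list $(A_1,\dots,A_J)$ is unserved and has cost at most $2\mathcal K$. Set

$$h_j=N/|A_j|,\qquad w_j=\max_l\,2^{-|j-l|}h_l.$$

Then $w_j\ge h_j\ge1$ and $\sum_jw_j\le6\mathcal K$. Neighboring values of $w_j$ differ by a factor of at most two.

Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Let $\phi=\pi/2+\arctan$. Draw a uniformly random orthonormal family $o_1,\dots,o_J$ in $\mathbb R^n$. Put $x_0=1$ and $x_j=\langle o_j,x\rangle/w_j$. We use a weighted version of the chain in [25]:

$$\ell_j(x)=w_j\big[\psi(-x_{j-1})\phi(-x_j)-\psi(x_{j-1})\phi(x_j)\big],\qquad f_i=\sum_{j:\,i\in A_j}h_j\ell_j.$$

The mean of the $f_i$ is $f=\sum_j\ell_j$, and $|f|\le6\pi\mathcal K$. The Hessian of $\ell_j$ has norm $O(1/w_j)$ and involves only $o_{j-1}$ and $o_j$. Hence each $f_i$ has an $O(1)$-Lipschitz gradient. Also $\|\nabla f_i(0)\|\le1$, since only $\ell_1$ contributes at the origin.

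Each $\ell_j$ is nonincreasing in both of its arguments. Suppose $|x_J|<1$, and let $j$ be the first index with $|x_j|<1$. Then

$$\langle o_j,\nabla f(x)\rangle\le-\phi'(x_j)\le-1/2. \tag{17}$$

Let $B\ge1$ bound all $w_j$, $|f_i|$ and $\|\nabla f_i\|$. It can be taken polynomial in $\mathcal K$ and independent of $n$. Put $B_0=16B^2$. Let $\chi$ be a smooth cutoff with values in $[0,1]$ and $|\chi'|\le2$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Define

$$\tilde f_i(x)=\chi(\|x\|/B_0)f_i(x)+2B\|x\|^2/B_0.$$

These functions still have $O(1)$-Lipschitz gradients. Their mean $\tilde f$ satisfies $\tilde f(0)-\inf\tilde f\le12\pi\mathcal K$.

If $\|x\|\ge B_0$, then $\|\nabla\tilde f(x)\|\ge4B-3B\ge1$. If $\|x\|<B_0$, the quadratic term changes (17) by at most $4Bw_j/B_0\le1/4$. Therefore

$$\|\nabla\tilde f(x)\|\ge1/4\quad\text{whenever}\quad\|x\|\ge B_0\ \text{ or }\ |x_J|<1. \tag{18}$$

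Take $G_i(x,y)=(c_2/\mathcal K)\tilde f_i(\sqrt{\mathcal K}x)$, $g_i=\frac L2\|y\|^2$ and $R=r=0$. For a small constant $c_2>0$, Assumption 1 holds in both cases, and $\Psi\ge\|\nabla_xG\|^2$. Below, all points are expressed in the coordinates of $\tilde f$.

*What the agents can know.* Let $p(i,t)$ be the length of the longest prefix of the list served by a journey that ends at $i$ at time $t$. Then $p(i,t)<J$ for all $t\le T$.

Consider a modified run in which a query by $i$ in round $t$ is answered after deleting all $\ell_j$ with $j>p(i,t-1)+1$. We claim that the state of $i$ at time $t$ then depends only on the random seeds and on $o_1,\dots,o_{p(i,t)}$.

This follows by induction on $t$. The function $p$ does not decrease along journeys. With $p=p(i,t-1)$, an answer can involve $o_{p+1}$ only if $i\in A_{p+1}\cap\mathcal Q^t$. In that case the served prefix extends, so $p(i',t)\ge p+1$ for $i'=i$ and for every recipient $i'$ of its message.

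Consider any query or final output $x$ with $\|x\|\le2B_0$, made by an agent whose current value is $p$. Given the seeds and $o_1,\dots,o_p$, each later $o_j$ is uniform on the unit sphere of a subspace of dimension at least $n-J$. Thus

$$\Pr\big(|\langle o_j,x\rangle|\ge1/2\big)\le16B_0^2/(n-J).$$

There are at most $N(T+1)J$ such events. For a suitable $n$ polynomial in $N$ and $T$, none of them occurs with probability at least $1/2$.

In that event, every deleted term vanishes near every query of norm at most $2B_0$. The cutoff removes all terms at larger queries. The modified and true runs therefore agree, and (18) applies to every output. So every output has $\Psi\ge c_2^2/(16\mathcal K)$. By averaging, some fixed family $(o_j)$ gives the same probability bound. ∎

### D. Proof of Theorem 4

*The schedule.* Put $J=20T$ and $\bar k=(48sJ^3)^2$. For each of $T$ phases, reserve $J$ *relays* and one *messenger*, which are isolated outside that phase. The remaining $N'$ agents, other than agent 1, are *sources*. A phase has four rounds.

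1. Sources are linked to relays as described below.
2. The relays are linked to agent 1.
3. Agent 1 is linked to the messenger.
4. The messenger is linked to every source that had a link in round 1.

Each source independently receives at most one label $(t,j,a,a')\in[T]\times[J]\times\{0,1\}^2$. Every label has probability $\bar k/(4N')$, which is possible when $C$ is large.

An unlabeled source is linked to a uniformly random relay in every phase. A source labeled $(t,j,a,a')$ does the same before phase $t$. In phase $t$, it is linked to relays $1,\dots,j-1$ if $a=1$, and to relay $j$ if $a'=1$. After phase $t$ it is isolated.

*Part (a).* The expected number of labeled sources, relays and messengers is $TJ\bar k+T(J+1)=O(s^2T^8)$. This is at most $N/(100T)$ when $C$ is large. By Markov's inequality, their number is at most $N/T$ with probability at least $0.99$.

In that event, every set in a list of cost below $T$ contains agent 1 or an unlabeled source. Any two such agents are joined within each phase, and the list has fewer than $T$ sets. Hence the list is served by time $4T$.

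*An additivity estimate.* Let $p(t,j,a,a')$ be the probability that a source belongs to $\mathcal O$ given that label, averaged over the sources. We claim that

$$\Big|\sum_{a,a'}(-1)^{a+a'}p(t,j,a,a')\Big|\le\frac1J. \tag{19}$$

Fix $t$ and $j$. Let $A$ be the set of sources whose labels begin with $(t,j)$, and put $k=|A|$. Then $\mathbb Ek=\bar k$. Condition on $A$, on its links before phase $t$, on the links and inputs of all other sources, on the inputs of the non-sources, and on the protocol's random seeds. The last two label entries of the members of $A$ form independent uniform vectors $\mathbf a,\mathbf a'\in\mathbb F_2^A$.

Suppose $k\ge1$. Choose $q=2^l$ with $\sqrt k\le q<2\sqrt k$, and give the members $i\in A$ distinct names $(i',i'')\in\mathbb F_2^l\times\mathbb F_2^l$. For each $(u,v)\in\mathbb F_2^l\times\mathbb F_2^l$, consider the run in which the two bits of source $i$ are replaced by

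$$\mathbf a_i+\langle u,i'\rangle\quad\text{and}\quad\mathbf a_i'+\langle v,i''\rangle.$$

All $q^2$ runs use the same inputs, and each has the original distribution.

Define two matrices with rows indexed by runs and columns indexed by $A$. The entry of $\mathbf I$ indicates whether $i\in\mathcal O$ in that run. The entry of $\mathbf S$ is $-1$ raised to the sum of the two bits of $i$. The columns of $\mathbf S$ are distinct characters up to sign. They are therefore orthogonal, and $\|\mathbf S\|_{\rm op}=q$.

The runs agree before phase $t$. In phase $t$, the message that a relay sends to agent 1 depends on $u$ alone if the relay's index is below $j$. It depends on $v$ alone for relay $j$, and on neither for the other relays. Let $\mathcal M$ collect all versions of the relay messages to agent 1 through phase $t$. It has at most $sdJ(T+q)$ bits.

Fix $\mathbf a$ and $\mathbf a'$ as well. The sources in $A$, and all relays and messengers that heard them, are isolated after phase $t$. Their inputs thus affect the remaining network only through $\mathcal M$. Consequently $\mathcal M$ determines the output of every run. It determines both $\mathbf I$ and $\mathbf IX_A$, where $X_A$ is the $k\times d$ matrix of inputs.

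Given $\mathcal M$, the inputs outside a column basis of $\mathbf I$ determine all of $X_A$. Each value of $\mathcal M$ therefore has probability at most $2^{-d\operatorname{rank}\mathbf I}$. Comparing with the entropy of $\mathcal M$ gives

$$\mathbb E_{X_A}\operatorname{rank}\mathbf I\le sJ(T+q).$$

Remove the conditioning, and take the rank to be zero when $k=0$. Then $\mathbb E\operatorname{rank}\mathbf I\le sJ(T+2\sqrt{\bar k})\le3sJ\sqrt{\bar k}$.

By duality of the operator and nuclear norms,

$$|\langle\mathbf S,\mathbf I\rangle|\le q\sqrt{\operatorname{rank}\mathbf I}\,\|\mathbf I\|_F\le q^2\sqrt{k\operatorname{rank}\mathbf I}.$$

The expectation of $\langle\mathbf S,\mathbf I\rangle/q^2$ equals $\bar k/4$ times the alternating sum in (19). By Cauchy–Schwarz, that sum has magnitude at most $4\sqrt{3sJ}\,\bar k^{-1/4}=1/J$. This proves (19).

*Part (b).* Let $\pi_t$ be the average inclusion probability of a source that uses a uniformly random relay in phases $1,\dots,t$ and is then isolated. A source that is never heard cannot be included in a correct sum, so $\pi_0=0$. Unlabeled sources have average inclusion probability $\pi_T$.

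The protocol sees labels only through the links they produce. Hence

$$p(t,j,0,0)=\pi_{t-1},\qquad\frac1J\sum_jp(t,j,0,1)=\pi_t,\qquad p(t,j,1,1)=p(t,j+1,1,0),$$

where the last identity is for $j<J$. Summing (19) over $j$, the terms with $a=1$ telescope:

$$J(\pi_t-\pi_{t-1})\le p(t,J,1,1)-p(t,1,1,0)+1\le2.$$

Thus $\pi_T\le2T/J=1/10$. Unlabeled sources contribute at most $N/10$ to $\mathbb E|\mathcal O|$. All other agents contribute at most $1+N/(100T)\le N/10$. Therefore $\mathbb E|\mathcal O|\le N/5$. ∎
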